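\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\vn}{\mathbf{n}}

\title{\bf Diversity-Seeking Jump Games:\\ Convergence on Spiders and the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diversity-seeking jump game, $n$ agents of $k$ types occupy nodes of a network and jump to empty nodes to increase the fraction of their neighbors that are of a different type. Narayanan, Sabbagh and Voudouris introduced these games and left open how well they behave on trees and how good their best equilibria are. We study both questions for connected networks and strategic agents. We first refute their conjecture that every game on a spider graph is a potential game, and determine exactly how much of it is true: it holds if and only if there is one empty node, or there are two empty nodes and two types. We also show that games on trees need not be weakly acyclic. We then show that their upper bounds on the price of anarchy are essentially tight even for the price of stability, for which the known lower bound was $65/62$. The price of stability is exactly $k/(k-1)$ for types of equal size, even with one empty node, and it is $\Theta(n/k)$ for types of arbitrary size. For every list of type sizes, it is within a factor of $16$ of the price of anarchy. For two types, the ratio of the two prices tends to $1$ as the smaller type grows.
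\end{abstract}

\section{Introduction}

Schelling's model of residential segregation~\cite{schelling} places agents of different types on a network and lets them relocate when too few of their neighbors resemble them. Over the last decade the model has been recast as a strategic game, in which the utility of an agent depends on the composition of its neighborhood~\cite{chauhan,echzell,elkind}. Two of the basic questions about such a game are whether selfish moves lead to an equilibrium, and how much welfare has to be given up for stability.

Narayanan, Sabbagh and Voudouris~\cite{nsv} reversed the preferences of the agents. In their \emph{diversity-seeking jump games}, an agent wants the fraction of its neighbors that are of other types to be as large as possible. They proved that equilibria exist on trees when all agents are strategic, and that improving moves always converge on spider graphs with one empty node. They conjectured that convergence on spiders holds for any number of empty nodes, and asked whether games on trees are weakly acyclic. For $n$ agents of $k$ types, they bounded the price of anarchy by $n/(k-1)$ in general and by $k/(k-1)$ when the types have equal size. For the price of stability they gave a lower bound of $65/62$, and asked whether this can be raised, or whether an upper bound below those for the price of anarchy holds.

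\subsection{Our Contribution}

We settle the conjecture and answer both questions. Throughout, the network is connected and all agents are strategic.

In Section~\ref{sec:trees} we study the dynamics. We give a game on a tree, with two types and one empty node, that is not weakly acyclic. We then show that the spider conjecture is false. Improving moves can cycle on a spider with $9$ nodes, two types and three empty nodes, and on a spider with $11$ nodes, three types and two empty nodes. These examples extend to more types and more empty nodes, so the only remaining case is that of two types and two empty nodes. We prove that in this case the dynamics always converges.

In Section~\ref{sec:pos} we show that the best equilibrium can be essentially as bad as the bounds of~\cite{nsv} allow the worst one to be. Let $r$ be the number of agents outside a largest type. The argument of~\cite{nsv} bounds the price of anarchy by $n/r$. We prove the following.
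\begin{itemize}
\item For every $k\ge2$, the price of stability of games with $k$ types of equal size is exactly $k/(k-1)$. This value is approached, as $n$ grows, by games with one empty node.
\item For every list of type sizes, the price of stability is at least $n/(16r)$. Its worst case over all type sizes is therefore $\Theta(n/k)$. The construction uses up to linearly many empty nodes.
\item If one type forms a majority, and both $r$ and the margin $n-2r$ are large compared to $k$, then the price of stability is $(1-o(1))\,n/r$. For two types, this holds whenever $r\to\infty$.
\end{itemize}
The three lower bounds share one idea. A single agent with utility $0$ forces an equilibrium to have a rigid form, in which no other type has two adjacent agents. We build networks in which such an agent is unavoidable and in which this rigid form is costly.

\subsection{Related Work}

The closest work is~\cite{nsv}. To our knowledge, its spider theorem and its bound of $65/62$ have not been improved before. We use two of its ideas. Our tree example is built around its three-node gadget, and the equilibria that we exhibit have the same form as those it constructs on trees with one empty node.

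For similarity-seeking agents, Chauhan et al.~\cite{chauhan} proved convergence on rings with a potential that assigns weights to edges. The same kind of function is used in~\cite{nsv}, and it is the starting point of our convergence proof. Echzell et al.~\cite{echzell} showed that similarity-seeking jump games need not be weakly acyclic on general networks. Elkind et al.~\cite{elkind} showed that the price of stability of such games is unbounded when some agents are stubborn, and is at least $34/33$ when none are. Kreisel et al.~\cite{kreisel} showed how to dispense with stubborn agents in hardness proofs for these games.

Other utility functions that reward diversity have also been considered. Friedrich et al.~\cite{friedrich} studied jump games with single-peaked utilities, and bounded the prices of anarchy and stability with respect to the degree of integration. Li et al.~\cite{li} studied diversity-seeking swap games. Narayanan et al.~\cite{variety} studied jump games in which an agent counts the other types in its neighborhood, and proved a lower bound of $3/2-\varepsilon$ on the price of stability. These results concern different games and do not imply ours.

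\section{The Model and Notation}

We use the model of~\cite{nsv} without stubborn agents. A game has $n$ agents, partitioned into $k\ge2$ types of sizes $n_1\ge\dots\ge n_k\ge1$, and a connected graph $G$ with more than $n$ nodes, called the \emph{topology}. We call $\vn=(n_1,\dots,n_k)$ the \emph{profile} of the game. The types are \emph{symmetric} if they all have size $n/k$.

An \emph{assignment} places the agents on distinct nodes, and the remaining nodes are \emph{empty}. The \emph{utility} of an agent is the number of adjacent agents of other types divided by the total number of adjacent agents. An agent that is adjacent to no agent is \emph{isolated} and has utility $0$.

\subsection{Equilibria and Dynamics}

An \emph{improving move} is a jump of one agent to an empty node that strictly increases its utility. An assignment with no improving move is an \emph{equilibrium}. An \emph{improving response cycle} (IRC) is a nonempty sequence of improving moves that returns to its first assignment. A game is a \emph{potential game}, in the generalized ordinal sense, if and only if it has no IRC~\cite{monderer}. It is \emph{weakly acyclic} if from every assignment some sequence of improving moves reaches an equilibrium.

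\subsection{Price of Anarchy and Stability}

The \emph{social welfare} $\SW(C)$ of an assignment $C$ is the sum of the utilities of the agents, and $\OPT$ is its maximum over all assignments. For a game that has an equilibrium, the \emph{price of anarchy} is $\OPT$ divided by the smallest welfare of an equilibrium, and the \emph{price of stability} is $\OPT$ divided by the largest. For a class of games, we take the supremum over its members that have an equilibrium. We write $\PoA(\vn)$ and $\PoS(\vn)$ for the class of games with profile $\vn$. Every assignment on a complete graph is an equilibrium, so $1\le\PoS(\vn)\le\PoA(\vn)$.

\section{Dynamics in Tree Topologies}\label{sec:trees}

Every game on a tree has an equilibrium~\cite{nsv}. We first show that the agents may be unable to reach one, however their moves are scheduled. We take the three-node gadget of~\cite{nsv} and choose its surroundings so that the agents there never want to move.

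\begin{theorem}\label{thm:tree}
There is a game with a tree topology, two types and one empty node that is not weakly acyclic.
\end{theorem}

\begin{proof}
Take nodes $x,y,z$ and join $x$ to $y$. Give them further neighbors, called \emph{supports}: $x$ gets $3$ blue supports and $1$ red one, $y$ gets $5$ blue and $2$ red, and $z$ gets $8$ blue and $5$ red. The supports are distinct, except that $y$ and $z$ share one blue support. Attach one red leaf to each blue support and three blue leaves to each red support. The result is a tree. Each support and each leaf holds an agent of its color, and two more red agents occupy two of $x,y,z$.

The agents on leaves and on blue supports have utility $1$, and those on red supports have utility at least $3/4$. The empty node has $3$ blue and $2$ red neighbors, or $5$ and $3$, or $8$ and $5$. A red agent that jumps there gets at most $3/4$, even if it is one of these neighbors. So only the two agents on $x,y,z$ can move. Since
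\[
\tfrac35<\tfrac8{13}<\tfrac58<\tfrac57<\tfrac34,
\]
there is always an improving move. If $z$ is empty, the agent at $x$ improves from $3/5$ to $8/13$. If $x$ is empty, the agent at $y$ improves from $5/7$ to $3/4$. If $y$ is empty, the agent at $z$ improves from $8/13$ to $5/8$. Thus improving moves never leave this set of assignments, and the set contains no equilibrium.
\end{proof}

\subsection{Cycles in Spider Topologies}

A \emph{spider} is a tree with exactly one node $c$ of degree at least $3$, called the \emph{center}. The paths that remain when $c$ is removed are its \emph{legs}. We list the nodes of a leg starting from the one next to $c$.

\begin{theorem}\label{thm:cycles}
Suppose that $k=2$ and $e\ge3$, or that $k\ge3$ and $e\ge2$. Then some game with a spider topology, $k$ types and $e$ empty nodes is not a potential game.
\end{theorem}

\begin{proof}
For $k=2$ and $e=3$, take two legs $P=(p_1,p_2,p_3)$ and $Q=(q_1,q_2,q_3)$. Add two legs of length one that hold one agent of each of the types $X$ and $Y$; these two agents will not move. The following moves are improving, where $\circ$ denotes an empty node.
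\[
\begin{array}{lcccl}
\toprule
\text{move} & c & P & Q & \text{utility of the mover}\\
\midrule
 & \circ & (X,Y,\circ) & (X,\circ,Y) & \\
q_1\to c & X & (X,Y,\circ) & (\circ,\circ,Y) & 0\to1/3\\
p_1\to p_3 & X & (\circ,Y,X) & (\circ,\circ,Y) & 1/2\to1\\
q_3\to p_1 & X & (Y,Y,X) & (\circ,\circ,\circ) & 0\to1/2\\
p_2\to q_1 & X & (Y,\circ,X) & (Y,\circ,\circ) & 1/2\to1\\
c\to q_2 & \circ & (Y,\circ,X) & (Y,X,\circ) & 3/4\to1\\
\bottomrule
\end{array}
\]
The last row is the first row with the two long legs exchanged and the two types exchanged.

For $k=3$ and $e=2$, take the legs $P$ and $Q$ and a leg consisting of one node $\ell$. Add three legs of length one that hold one agent of each of the types $X,Y,Z$. The following moves are improving.
\[
\begin{array}{lccccl}
\toprule
\text{move} & c & \ell & P & Q & \text{utility of the mover}\\
\midrule
 & \circ & X & (Y,Y,Z) & (X,Z,\circ) & \\
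\ell\to c & X & \circ & (Y,Y,Z) & (X,Z,\circ) & 0\to3/5\\
p_2\to\ell & X & Y & (Y,\circ,Z) & (X,Z,\circ) & 1/2\to1\\
q_1\to q_3 & X & Y & (Y,\circ,Z) & (\circ,Z,X) & 1/2\to1\\
p_3\to q_1 & X & Y & (Y,\circ,\circ) & (Z,Z,X) & 0\to1/2\\
c\to p_2 & \circ & Y & (Y,X,\circ) & (Z,Z,X) & 5/6\to1\\
\bottomrule
\end{array}
\]
The last row is the first row with the two long legs exchanged and the types renamed by $X\mapsto Y\mapsto Z\mapsto X$.

In both games the five moves can be repeated forever, up to symmetry. There are finitely many assignments, so there is an IRC. For larger $k$ or $e$, add legs of length one that are empty or hold an agent of a new type. The utility of each mover at $c$ stays strictly between $0$ and $1$, and the other utilities in the tables do not change.
\end{proof}

\subsection{Spiders with Two Types and Two Empty Nodes}

We now prove convergence in the remaining case. Fix a game on a spider with two types and two empty nodes. All moves below are improving moves.

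The neighbors of $c$ are called \emph{ports}. An edge is \emph{outer} if it is not incident to $c$, and its endpoints are \emph{outer neighbors}. An \emph{end} is a node with exactly one outer neighbor, and a \emph{tip} is a leaf that is not a port. A node is \emph{mixed} if it has two outer neighbors and they hold agents of different types. When $c$ is occupied, the agents of the same type as the agent at $c$ are \emph{hosts}, and the others are \emph{guests}. A move to $c$ is an \emph{entry}, and a move from $c$ is an \emph{exit}.

Give an outer edge weight $+1$ if it joins agents of different types, $-1$ if it joins agents of the same type, and $0$ if it has an empty endpoint. Let $\Psi$ be the total weight. The \emph{score} of an agent is the total weight of its outer edges. The \emph{gain} of a move is the change in $\Psi$, which equals the new score of the mover minus its old score. An agent at $c$ has score $0$, and Table~\ref{tab:scores} lists the possible scores of the other agents.

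\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Agent not at $c$ & Utility $0$ & Utility $1/2$ & Utility $1$\\
\midrule
Host at a port & $0,-1$ & $1$ & impossible\\
Guest at a port & impossible & $-1$ & $0,1$\\
Not at a port, or $c$ is empty & $0,-1,-2$ & $0$ & $1,2$\\
\bottomrule
\end{tabular}
\caption{The possible scores for each position and utility.}
\label{tab:scores}
\end{table}

\begin{lemma}\label{lem:moves}
The only moves of negative gain are \emph{drops}, in which an isolated guest jumps to a port whose outer neighbor holds another guest. A drop has gain $-1$. Every move of gain $0$ has one of the following forms:
\begin{itemize}
\item[$(Z_+)$] a host moves from a port to a node that is not a port, with score $1$ before and after;
\item[$(Z_-)$] a guest moves to a port, with score $-1$ before and after;
\item[$(Z_0)$] an agent moves to $c$ or to a mixed node, or a guest moves to a port, with score $0$ before and after.
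\end{itemize}
\end{lemma}

\begin{proof}
The mover has utility below $1$ before the move and positive utility after it. By Table~\ref{tab:scores}, its old score is positive only if it is a host at a port with utility $1/2$. It must then reach utility $1$, so it moves to a node that is not a port and gets score at least $1$. Its new score is negative only if it is a guest that reaches utility $1/2$ at a port. It then had utility $0$, so its old score was at most $0$, with equality only if it was isolated. In all other cases the old score is at most $0$ and the new score is at least $0$. The positions with score $0$ and positive utility are those listed in $(Z_0)$.
\end{proof}

The mover in a drop has only empty neighbors, and its target is not one of them. Since there are two empty nodes, it starts at a tip. After a drop, the empty nodes are therefore the last two nodes of a leg. We call such an assignment a \emph{short tail} if the leg has length two, and a \emph{long tail} otherwise. The next definition corrects $\Psi$ for the loss caused by drops.

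\begin{definition}
An assignment is \emph{primed} if $c$ is occupied and each empty node is an end whose outer neighbor holds a guest. The \emph{level} $\lambda$ of a primed assignment is $2$. The level of any other assignment is $1$ if an odd number of outer edges have an empty endpoint, and $0$ otherwise. Let $\Phi=\Psi-\lambda$.
\end{definition}

\begin{lemma}\label{lem:primed}
Suppose that a move from $s$ to $t$ ends in a primed assignment. Then it is neither an entry nor an exit. If the mover is a host, then $s$ is a port and $t$ is not. If the gain is $0$, then the move also starts in a primed assignment.
\end{lemma}

\begin{proof}
After the move, $c$ is occupied and the empty nodes are $s$ and another node $o$. Both are ends whose outer neighbors hold guests. Let $s'$ be the outer neighbor of $s$.

Suppose that the mover is a host after the move. Then $t$ is not an outer neighbor of $s$ or $o$, and the old score of the mover was $1$. By Table~\ref{tab:scores}, it was a host at a port. So $c$ was already occupied, and $t$ is not a port. If the gain is $0$, the mover has score $1$ at $t$ and no empty outer neighbor, so $t$ is an end whose outer neighbor holds a guest.

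Suppose instead that the mover is a guest after the move, so that the move is not an entry, and let the gain be $0$. If $t\ne s'$, the old score was $-1$ and the move has form $(Z_-)$. If $t=s'$, the move has form $(Z_0)$ and $t$ is not mixed, so $t$ is a port with outer neighbor $s$.

So in every case with gain $0$, before the move $t$ was an end whose outer neighbor held a guest. In particular $o$ is not an outer neighbor of $t$, so the guest next to $o$ is not the mover. The assignment before the move was therefore primed.
\end{proof}

\begin{lemma}\label{lem:monotone}
No move decreases $\Phi$.
\end{lemma}

\begin{proof}
A drop that produces a short tail goes from level $2$ to level $1$. A drop that produces a long tail changes the number of outer edges with an empty endpoint from three to two, and goes from level $1$ to level $0$. So drops preserve $\Phi$.

The parity of $\Psi$ is that of the number of outer edges with no empty endpoint, and the parity of $\lambda$ is that of the number of remaining outer edges. Hence the parity of $\Phi$ is constant. A move of nonnegative gain could thus decrease $\Phi$ only by going from level $0$ to level $2$ with gain $0$, which Lemma~\ref{lem:primed} excludes.
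\end{proof}

It follows that $\Phi$ is constant on an IRC, so the gain of each move of an IRC equals its change in level. This restricts the moves of positive gain.

\begin{lemma}\label{lem:irc}
Every IRC contains an entry and an exit. Every move of positive gain on an IRC either has gain $1$ and ends in a primed assignment, or is made by a guest immediately after a drop.
\end{lemma}

\begin{proof}
Consider a move that does not involve $c$. If the mover starts with utility $0$, the number of edges of $G$ that join agents of different types increases. Otherwise its utility goes from $1/2$ to $1$. Then this number does not decrease, and the number of edges that join agents of the same type decreases. Such moves cannot form a cycle, which proves the first statement.

If the IRC has no drop, all its gains are $0$ and we are done. So assume that it has a drop.

\medskip\noindent
\textbf{Step 1: In every assignment of level $0$ on the IRC, $c$ is occupied and no empty node is mixed.}
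Only drops lower the level, so such an assignment is reached by moves of gain $0$ from a long tail produced by a drop. In a long tail, the only possible target is the neighbor of the empty tip, where the mover gets score $1$. A move of gain $0$ therefore has form $(Z_+)$, and it leads to an assignment of the following kind:
\begin{itemize}
\item[$(*)$] $c$ is occupied, one empty node is a tip whose neighbor holds a host, and the other is an end $t$ whose outer neighbor holds a guest.
\end{itemize}
It suffices to show that moves of gain $0$ preserve $(*)$. Only a guest can move to the tip. It gets score $1$ there, so its gain is not $0$ by Lemma~\ref{lem:moves}. The target is thus $t$, and there are three cases.
\begin{itemize}
\item The mover is a host. It gets score $1$, so the move has form $(Z_+)$. It vacates a port whose outer neighbor holds a guest, and so it is not the host next to the empty tip.
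\item The mover is a guest other than the one next to $t$. It gets score $-1$, so it had score $-1$, and it had no empty outer neighbor. It vacates an end whose outer neighbor holds a guest.
\item The mover is the guest next to $t$. It gets score $0$, so it had score $0$, and $t$ was its only empty outer neighbor. It vacates an end whose outer neighbor $t$ now holds a guest.
\end{itemize}
In each case $(*)$ holds again.

\medskip\noindent
\textbf{Step 2: If a drop of the IRC produces a long tail, the agent next to the tail is a host.}
Let $E_o$ be the number of outer edges. When $c$ is occupied, let $K$ be the number of outer edges with a host at exactly one endpoint. Let $w$ be the sum, over the outer edges with an empty endpoint, of $-1$ if the edge is incident to a host and $+1$ otherwise. Comparing the two sides edge by edge gives $\Psi-w=2K-E_o$, and hence
\begin{equation}\label{eq:w}
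w-\lambda=\Phi+E_o-2K.
\end{equation}
We claim that $w\le\lambda$ on the IRC whenever $c$ is occupied. This suffices, because a long tail next to a guest has $w=2$ and $\lambda=0$.

First consider an entry. By Step~1 it starts at level $1$, so the empty node $o\ne c$ is an end. It is not a drop and, by Lemma~\ref{lem:primed}, it does not end at level $2$. So it ends at level $1$ and has gain $0$, and the mover had score $0$ at its source $s$. If $s$ is not the outer neighbor of $o$, the outer edges at $s$ contribute $0$ to $w$ in total. If it is, then $s$ has no other outer edge. In both cases $w\le1=\lambda$ after the entry.

Until the next exit, \eqref{eq:w} shows that $w-\lambda$ can increase only when $K$ decreases. Moves of guests do not change $K$. A move of a host from $s$ to $t$ changes $K$ by its gain, plus the number of empty outer neighbors of $t$ after the move, minus the number of empty outer neighbors of $s$ before it. If $s$ and $t$ are adjacent, their contributions to these two counts cancel. So $K$ decreases only if the gain is $0$ and the other empty node $o$ is an outer neighbor of $s$. Such a move cannot have form $(Z_+)$, so it has form $(Z_0)$ and $t$ is mixed. The level before the move is then not $2$, and it is not $0$ by Step~1. Hence it is $1$, and $o$ is an end. The mover had score $0$ and $o$ was its only empty outer neighbor, so $s$ is also an end. The move produces a short tail, where $w=1=\lambda$. This proves the claim.

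\medskip
By Step~2, the move that follows a drop to level $0$ is made by a guest. This guest gets score $1$, so its gain is positive by Lemma~\ref{lem:moves}. Level $0$ therefore occurs only immediately after a drop. Every other move of positive gain goes from level $1$ to level $2$, as required.
\end{proof}

\begin{theorem}\label{thm:converge}
Every game with a spider topology, two types and two empty nodes is a potential game.
\end{theorem}

\begin{proof}
Suppose that there is an IRC. By Lemmas~\ref{lem:moves}, \ref{lem:primed} and~\ref{lem:irc}, its moves have the following properties.
\begin{itemize}
\item[(P1)] Every exit, and every move made while $c$ is empty, has form $(Z_0)$ and goes to $c$ or to a mixed node.
\item[(P2)] Every other move of a host either has form $(Z_0)$ and goes to a mixed node, or goes from a port to a node that is not a port.
\item[(P3)] A guest that leaves a port either goes to another port or moves immediately after a drop.
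\end{itemize}
For (P3), note that such a guest starts with score $-1$ and reaches utility $1$. Its gain is positive, and equals $1$ only if its target is a port.

For a type $T$, let $D_T$ be the number of agents of type $T$ on ports minus the number of other agents on ports. Suppose that an agent of type $T$ enters $c$. By (P1) it later exits to get utility $1/2$. Some port is always occupied, so $D_T\ge1$ at the time of this exit. In between, no host moves to a port, by (P2). The number of guests on ports never falls below its value just after the entry, by (P3) and because each drop adds a guest to the ports. Hence $D_T\ge1$ also holds just after the entry.

After the exit, agents move only to mixed nodes until the next entry. If one of them leaves a port, the empty nodes are $c$ and that port, so the next move is the entry. Thus at most one agent leaves a port before the entry. If the next agent to enter had type $T'\ne T$, we would have $D_T\ge0$ just after its entry. This contradicts $-D_T=D_{T'}\ge1$. So all agents that enter $c$ have the same type, say red.

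By (P1) and (P2), red agents never move to a port. Since the moves form a cycle, they never leave one either. Every move of a red agent therefore has form $(Z_0)$ and goes to $c$ or to a mixed node. In both cases the new utility is at most $1/2$, because $D_{\mathrm{red}}\ge1$ after an entry. So the mover starts with score $0$ and utility below $1/2$, which means that it has no occupied outer neighbor. Consequently, the number of outer edges that join two red agents never decreases. Every exit increases this number, and the IRC contains an exit, a contradiction.
\end{proof}

Every game on a spider with one empty node is a potential game, for any number of types~\cite{nsv}. Together with Theorems~\ref{thm:cycles} and~\ref{thm:converge}, this gives a complete classification.

\begin{corollary}
Let $k\ge2$ and $e\ge1$. All games with a spider topology, $k$ types and $e$ empty nodes are potential games if and only if $e=1$ or $k=e=2$.
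\end{corollary}

\section{Efficiency of the Best Equilibrium}\label{sec:pos}

We now turn to general connected topologies and any number of types. Throughout this section, $r=n-n_1$. We begin with the upper bound of~\cite{nsv}, stated for a fixed profile. We include their argument for completeness.

\begin{theorem}[\cite{nsv}]\label{thm:upper}
For every profile, $\PoA(\vn)\le n/r$.
\end{theorem}

\begin{proof}
Consider an equilibrium. By connectivity, some empty node $v$ is adjacent to an agent. Let $x_i$ be the fraction of the agents adjacent to $v$ that have type $i$. An agent of type $i$ would get at least $1-x_i$ at $v$, so it has at least this utility already. The welfare is thus at least $\sum_i n_i(1-x_i)\ge n-n_1$, while $\OPT\le n$.
\end{proof}

For a type $T$, call an assignment \emph{$T$-closed} if every agent not of type $T$ has utility $1$ and has no empty neighbor. In a $T$-closed assignment, a clique that contains an agent not of type $T$ is fully occupied, and it contains at most $k-1$ such agents.

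\begin{lemma}\label{lem:closed}
Every $T$-closed assignment is an equilibrium. Conversely, an equilibrium in which some agent of type $T$ has utility $0$ is $T$-closed.
\end{lemma}

\begin{proof}
In a $T$-closed assignment, every empty node offers utility $0$ to type $T$, and the other agents cannot improve. Now consider an equilibrium in which an agent of type $T$ has utility $0$. No empty node is adjacent to an agent of another type, since the agent with utility $0$ would jump there. By connectivity, some empty node is adjacent to an agent. That node offers utility $1$ to every agent not of type $T$, so all these agents already have utility $1$.
\end{proof}

\subsection{Symmetric Types}

Our first construction makes one whole type lose almost all of its utility in every equilibrium. It applies to every profile whose types are large enough.

\begin{theorem}\label{thm:smallest}
For every profile with $m:=n_k\ge4k$, there is a game with one empty node that has an equilibrium and whose price of stability is at least
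\[
\frac{n-2\sqrt{km}}{n-m+3\sqrt{km}}.
\]
\end{theorem}

\begin{proof}
Let $a=\lceil\sqrt{km}\rceil$, so that $4\le a\le m-1$. The topology consists of the following parts:
\begin{itemize}
\item a clique $A$ of $a$ nodes, one of which is called $h$;
\item an independent set $B$ of $m-1-a$ nodes, each adjacent to all of $A$;
\item one \emph{private leaf} attached to each node of $A\setminus\{h\}$;
\item $n-m-a+3\ge3$ leaves attached to $h$.
\end{itemize}
It has $n+1$ nodes. Placing type $k$ on $A\cup B$ and one leaf, and all other agents on leaves, gives a $k$-closed assignment. So an equilibrium exists.

To bound the optimum, place type $k$ on $h$, on $B$, on the private leaves and on one leaf of $h$. Leave another leaf of $h$ empty, and fill the remaining nodes with the other types. All agents on leaves but one have utility $1$, and those in $B$ have utility $1-1/a$. Hence
\[
\OPT\ge n-a-1-\frac{m-1-a}{a}\ge n-a-\frac ma\ge n-2\sqrt{km}.
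\]

Now consider any equilibrium. If $h$ were empty, the agents on its leaves would be isolated. By Lemma~\ref{lem:closed}, all $n+1-a$ neighbors of $h$ would then hold agents of one type. This is impossible, since no type has more than $n-m$ agents. So $h$ holds an agent, say of type $T$.

Suppose that all agents of type $T$ have positive utility. Then none of them is on a leaf of $h$, and each pair formed by a private leaf and its neighbor holds at most one of them. So type $T$ has at most $1+(a-1)+|B|=m-1$ agents, a contradiction. By Lemma~\ref{lem:closed}, the equilibrium is $T$-closed.

Since $A$ is a clique, each agent of type $T$ in $B$ has utility at most $k/a$. Those on the leaves of $h$ have utility $0$. The node $h$ and each of the $a-1$ pairs contribute at most $1$ each to the total utility of type $T$. There are at most $n-m$ other agents, so the welfare is at most $n-m+km/a+a\le n-m+3\sqrt{km}$.
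\end{proof}

\begin{corollary}
For every $k\ge2$, the price of stability of games with $k$ symmetric types is exactly $k/(k-1)$. This remains true for games with one empty node.
\end{corollary}

\begin{proof}
With $n=km$, the bound of Theorem~\ref{thm:smallest} equals $(1-2/\sqrt n)/(1-1/k+3/\sqrt n)$, which tends to $k/(k-1)$. Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

\subsection{Asymmetric Types}

To approach $n/r$ when the sizes differ, we must make sure that it is the largest type that loses its utility. Call the agents of type $1$ \emph{blue}, and call the other $r$ agents \emph{minority agents}.

Let $a\ge r+2$ and $b\ge1$ be integers with $a+b=n-r-1$. An \emph{$(a,b)$-topology} has a set $A$ of $a$ nodes, a set $B$ of $b$ nodes, all edges between $A$ and $B$, and one leaf attached to each node of $A$. It may also have any edges inside $A$ and inside $B$. The number of empty nodes is $e=2a+b-n=a-r-1\ge1$.

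\begin{lemma}\label{lem:ab}
A game on an $(a,b)$-topology has an equilibrium, and all its equilibria are blue-closed.
\end{lemma}

\begin{proof}
Placing the blue agents on $A\cup B$ and one leaf, and the minority agents on leaves, gives a blue-closed assignment. There are $a=r+e+1$ disjoint pairs formed by a node of $A$ and its leaf. In any assignment, at most $r+e$ of them contain a minority agent or an empty node. So some pair holds two blue agents, and the one on the leaf has utility $0$. Both statements now follow from Lemma~\ref{lem:closed}.
\end{proof}

We compare the equilibria with the assignment $C^*$ in which $A$ contains all minority agents, all empty nodes and one blue agent, and all other nodes hold blue agents. To bound the welfare of an equilibrium, we say that a minority agent \emph{gives} $1/j$ to each blue neighbor that is adjacent to exactly $j$ agents. The welfare of a blue-closed assignment is $r$ plus the total amount given.

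\begin{theorem}\label{thm:every}
For every profile, $\PoS(\vn)\ge n/(16r)$. Consequently, for all $n\ge k\ge2$, the price of stability of games with $n$ agents and $k$ types lies between $\frac{n}{16(k-1)}$ and $\frac{n}{k-1}$.
\end{theorem}

\begin{proof}
We may assume that $n\ge16r$. Let $a=\lceil(n-r-1)/2\rceil\ge r+2$ and $b=\lfloor(n-r-1)/2\rfloor$. Take the $(a,b)$-topology in which $A$ is a clique and $B$ is independent. In $C^*$, each agent in $B$ has utility $r/(r+1)\ge1/2$, and $r$ agents on leaves have utility $1$. Hence $\OPT\ge b/2+r\ge n/4$.

Consider an equilibrium, which is blue-closed by Lemma~\ref{lem:ab}. If $A\cup B$ contains a minority agent, then $A$ is fully occupied. So a minority agent in $A$ gives at most $1$ to the rest of $A$, at most $b/a\le1$ to $B$, and at most $1$ to its leaf. A minority agent in $B$ has $a$ neighbors, each adjacent to at least $a$ agents, so it gives at most $1$. A minority agent on a leaf also gives at most $1$. The welfare is therefore at most $4r$, which proves the first statement.

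The second statement follows from the profile $(n-k+1,1,\dots,1)$ and from Theorem~\ref{thm:upper}, since $r\ge k-1$ for every profile.
\end{proof}

When blue is a clear majority and the minority is large compared to $k$, a finer choice of the edges inside $A$ and $B$ removes the constant factor.

\begin{theorem}\label{thm:majority}
Consider a profile with $d:=n-2r>0$. Let $q=\min\{r,d\}$ and $\delta=\sqrt{k/q}$. Then
\[
\PoS(\vn)\ge(1-22\delta)\,\frac nr .
\]
\end{theorem}

\begin{proof}
We may assume that $\delta<1/22$, so that $\delta d\ge\delta q=k/\delta>44$. Set
\[
\alpha=\lceil\delta d\rceil,\qquad \beta=\lceil\delta q\rceil,\qquad a=\max\{\alpha,r+2\},\qquad b=n-r-1-a .
\]
Then $1\le e\le\alpha$ and $b=d-e-2$. We will use the inequalities
\[
\alpha+2\le2\delta d,\qquad \beta\le2\delta q,\qquad b-e\ge\frac d2\ge\beta,\qquad \frac k\alpha\le\frac{\delta q}{d}\le\delta,\qquad \frac k\beta\le\delta .
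\]
Take an $(a,b)$-topology in which $A$ induces disjoint cliques with sizes in $[\alpha,2\alpha)$, and $B$ induces disjoint cliques with sizes in $[\beta,2\beta)$. This is possible because $a\ge\alpha$ and $b\ge\beta$.

In $C^*$, a minority agent has fewer than $2\alpha$ neighbors of its own type and is adjacent to at least $b$ agents. Its utility is at least $1-2\alpha/b\ge1-8\delta$. An agent in $B$ has fewer than $2\beta$ blue neighbors and $r$ minority neighbors, so its utility is at least $1-4\delta$. The $r$ agents on leaves next to minority agents have utility $1$. Only $e+2\le2\delta n$ agents remain, so $\OPT\ge(1-10\delta)n$.

Now consider an equilibrium. It is blue-closed, so a clique that contains a minority agent is fully occupied and contains fewer than $k$ of them. Minority agents thus form at most a $k/\alpha$ fraction of the agents in $A$, and at most a $k/\beta$ fraction of the agents in $B$. We bound the amounts they give according to the locations of the giver and the receiver.
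\begin{enumerate}
\item \emph{From $A$ to $B$.} Each agent in $B$ is adjacent to all agents in $A$, so it receives at most $k/\alpha$. The total is at most $dk/\alpha\le\delta r$.
\item \emph{From $B$ to $B$.} If $B$ contains a minority agent, then $A$ is fully occupied. So each agent in $B$ receives at most $k/a\le k/\alpha$, and the total is again at most $\delta r$.
\item \emph{From $B$ to $A$.} Each agent in $A$ receives at most the fraction of minority agents among the agents in $B$. This fraction is at most $k/\beta\le\delta$, and also at most $r/(b-e)\le2r/d$. Since $a=r+(e+1)$, the total is at most $\delta r+(e+1)\cdot2r/d\le5\delta r$.
\item \emph{From $A$ to $A$ and to the leaves.} A minority agent in $A$ gives at most $1$ to its clique, which is fully occupied, and at most $1$ to its leaf. There are at most $ka/\alpha\le\delta r+2k\le2\delta r$ such agents, so the total is at most $4\delta r$.
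\item \emph{From the leaves to $A$.} A minority agent on a leaf gives at most $1/(b-e)\le2/d\le\delta$. The total is at most $\delta r$.
\end{enumerate}
The welfare of the equilibrium is therefore at most $(1+12\delta)r$. The theorem follows because $(1-10\delta)/(1+12\delta)\ge1-22\delta$.
\end{proof}

The construction has a single empty node whenever $\alpha\le r+2$. This holds for all large $n$ if $k$ is fixed and $r/n$ tends to a constant in $(0,1/2)$. For two types, Theorems~\ref{thm:smallest} and~\ref{thm:majority} together cover every ratio between the sizes.

\begin{corollary}
Uniformly over all profiles $\vn=(n_1,n_2)$ with two types,
\[
\bigl(1-O(n_2^{-1/3})\bigr)\frac{n}{n_2}\le\PoS(\vn)\le\PoA(\vn)\le\frac n{n_2}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we may assume that $n_2\ge8$. If $n_1-n_2\ge n_2^{2/3}$, apply Theorem~\ref{thm:majority}, where $\delta\le\sqrt2\,n_2^{-1/3}$. Otherwise Theorem~\ref{thm:smallest} gives the bound $(n-2\sqrt{2n_2})/(n_2+n_2^{2/3}+3\sqrt{2n_2})$.
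\end{proof}

\section{Open Problems}

We determined the price of stability of every profile up to a factor of $16$, but the leading constant is not known in all cases. It is open for three or more types of unequal size with no majority type, and for profiles such as $(n-k+1,1,\dots,1)$ in which the minority types are very small. Our $\Omega(n/k)$ bound uses many empty nodes, and we do not know whether one suffices for every $k$. All our lower bounds on the price of stability rely on large cliques. It would be interesting to determine this price on trees, where equilibria always exist.

For the dynamics, we showed that games on trees need not be weakly acyclic, and that games on spiders need not be potential games. Is every game on a spider weakly acyclic? In the cases where the dynamics on spiders always converges, how many moves can it take?

\begin{thebibliography}{99}

\bibitem{chauhan}
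A.~Chauhan, P.~Lenzner and L.~Molitor.
Schelling segregation with strategic agents.
In \emph{Proceedings of SAGT}, 2018. arXiv:1806.08713.

\bibitem{echzell}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer and D.~Stangl.
Convergence and hardness of strategic Schelling segregation.
In \emph{Proceedings of WINE}, 2019. arXiv:1907.07513.

\bibitem{elkind}
E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong and A.~A.~Voudouris.
Schelling games on graphs.
In \emph{Proceedings of IJCAI}, 2019. arXiv:1902.07937.

\bibitem{friedrich}
T.~Friedrich, P.~Lenzner, L.~Molitor and L.~Seifert.
Single-peaked jump Schelling games.
arXiv:2302.12107, 2023.

\bibitem{kreisel}
L.~Kreisel, N.~Boehmer, V.~Froese and R.~Niedermeier.
Equilibria in Schelling games: computational hardness and robustness.
\emph{Autonomous Agents and Multi-Agent Systems}, 38, 2024.

\bibitem{li}
Y.~Li, L.~Narayanan, J.~Opatrny and Y.~T.~Xu.
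Diversity-seeking swap games in networks.
In \emph{Proceedings of AAMAS}, 2025.

\bibitem{monderer}
D.~Monderer and L.~S.~Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{variety}
L.~Narayanan, J.~Opatrny, S.~Tummala and A.~A.~Voudouris.
Variety-seeking jump games on graphs.
In \emph{Proceedings of IJCAI}, pages 4005--4013, 2025. arXiv:2505.10005.

\bibitem{nsv}
L.~Narayanan, Y.~Sabbagh and A.~A.~Voudouris.
Diversity-seeking jump games in networks.
\emph{Autonomous Agents and Multi-Agent Systems}, 39:32, 2025. arXiv:2305.17757.

\bibitem{schelling}
T.~C.~Schelling.
Dynamic models of segregation.
\emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
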